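\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{xspace}
\usepackage{paralist}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[unicode]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand\eps\varepsilon
\newcommand\binstretch{\textsc{Online Bin Stretching}\xspace}
\newcommand\algo{\textsc{Algorithm}\xspace}
\newcommand\adversary{\textsc{Adversary}\xspace}
\newcommand\pagame{\textsc{Packing Game}\xspace}
\newcommand\rggame{\textsc{Register Game}\xspace}

\begin{document}
\sloppy

\title{The Optimal Factor for Online Bin Stretching\\ with Unequal Bins Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace{-5ex}
\hrule height 1.5pt
\vspace{4ex}

In \binstretch we are given $m$ empty bins with capacities $c=(c_1,\dots,c_m)$.
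Items of arbitrary positive real sizes arrive one at a time,
with the promise that the whole sequence can be packed into these bins.
An online algorithm has \emph{stretching factor} $\alpha$
if it never puts more than $\alpha c_i$ into bin $i$.
All algorithms in this paper are deterministic,
and $\alpha^*(c)$ denotes the infimum of their stretching factors.
In scheduling terms, $\alpha^*(c)$ is the optimal competitive ratio
on related machines with speeds $c$ when the optimal makespan is known.

The problem was named by Azar and Regev~\cite{AR}, who considered equal bins.
For two equal bins the optimum is $4/3$~\cite{KK}.
For more bins, the factor $3/2$ is always achievable~\cite{BSSV}
and $139/93$ is achievable when $m$ is large~\cite{BLSSS}.
Epstein~\cite{EP} studied two unequal bins
and found explicit formulas for $\alpha^*$ on several ranges of capacities.

For small $m$, most of the best bounds come from computers.
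Gabay et al.~\cite{GA} and Böhm and Simon~\cite{BO} searched finite games for lower bounds,
and Lieskovský~\cite{LI} designed a finite game whose solutions are algorithms.
Lhomme et al.~\cite{LCB} proved that for equal bins both searches converge to the optimum.
Without the promise, the optimal ratio can also be approximated to any precision,
on identical and on related machines~\cite{CYZ,MW}.
None of these results says whether some finite computation gives the exact answer.
Chen et al.~\cite{CYZ} asked, for identical machines without the promise,
how hard it is to determine whether a given ratio is achievable.
For online colouring of a given graph, which is a finite game,
the corresponding question is PSPACE-complete~\cite{BV}.

We show that for bins of given unequal capacities the question is undecidable.
This holds even though the number of bins and the factor are fixed,
the bins start empty, and the item sizes are unrestricted.

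\begin{theorem}\label{thm:main}
There is an integer $m$ such that for every rational $\alpha$ with $1<\alpha\le 7/6$
the following problem is undecidable, and in fact $\Pi^0_1$-complete:
given positive integers $c_1,\dots,c_m$, is $\alpha^*(c)\le\alpha$?
\end{theorem}

The condition $\alpha^*(c)\le\alpha$ turns out to be equivalent to the existence
of an algorithm with stretching factor $\alpha$.
The theorem therefore limits both kinds of search,
and it rules out a general formula of the kind known for two bins.

\begin{corollary}\label{cor:main}
Let $m$ and $\alpha$ be as in Theorem~\ref{thm:main},
and let $c$ range over vectors of $m$ positive integers.
\begin{compactenum}
\item No computable function of $c$ bounds the number of items
an adversary needs in order to prove that $\alpha^*(c)>\alpha$.
\item Any procedure that confirms the bound $\alpha^*(c)\le\alpha$ only when it is true
misses infinitely many $c$ for which it is true.
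\item The function $\alpha^*$ cannot be described by a finite Boolean combination
of polynomial inequalities with rational coefficients.
\end{compactenum}
\end{corollary}

Our $m$ is very large and our capacities are far from equal.
The theorem says nothing about equal bins.
Its proof passes from the halting problem through four games.

\begin{center}
\begin{tabular}{|l|l|l|c|}
\hline
Game & Items are limited by & Online bins & Section\\
\hline
\rggame & linear inequalities & registers & \ref{sec:reg}\\
\pagame & one of several lists of offline bins & arbitrary & \ref{sec:chain}\\
\pagame & one list of offline bins & arbitrary & \ref{sec:single}\\
\binstretch & one list $c$ of offline bins & $\alpha c$ & \ref{sec:prop}\\
\hline
\end{tabular}
\end{center}

The first step runs a counter machine on geometrically shrinking quantities.
This idea is familiar from time-bounded problems for hybrid automata,
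see Brihaye et al.~\cite{BR}.
The other steps express that process using nothing but bin capacities.
Their main tool is a pair of large bins
which behaves exactly like one small online bin and one small offline bin
of independently chosen sizes.

\section{Defining \pagame}

An instance $(d;\mathcal P)$ of \pagame consists of
a list $d$ of nonnegative rational numbers, the \emph{bins},
and a finite family $\mathcal P$ of lists of positive rational numbers, the \emph{profiles}.
The entries of a profile play the role of offline bins and are called \emph{holes}.
We write $|c|$ for the sum of a list $c$ and $\max c$ for its largest entry,
which is $0$ for an empty list.

In each round \adversary sends an item of positive real size.
It must be possible to pack all items sent so far into the holes of some profile.
The profile and the packing may change from round to round.
\algo puts the item into a bin without exceeding its capacity.
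If it cannot, it is \emph{stuck} and \adversary wins.
\algo wins every other play.
Thus \binstretch with factor $\alpha$ is the game $(\alpha c;\{c\})$.

\begin{lemma}\label{lem:finite}
If \algo has no winning strategy, then \adversary has one that forms a finite tree.
In that case, for all small enough $\xi>0$,
\adversary also wins when every hole is multiplied by $1-\xi$.
The instances won by \adversary are recursively enumerable.
\end{lemma}

\begin{proof}
Call a position lost if \adversary has a finite winning tree from it.
\algo has finitely many replies to an item.
So from a position that is not lost it can always move to another such position,
and it wins if the initial position is not lost.

A finite tree relies on finitely many strict inequalities,
each saying that an item does not fit into a bin.
They remain true when all items are multiplied by $1-\xi$.

Finally, the statement that \adversary wins within a given number of rounds
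is a first-order sentence about the real numbers, and so is decidable~\cite{TA}.
\end{proof}

After rescaling, the second claim says that if the factor $\alpha$ is not achievable,
then neither is a slightly larger one.
Hence \algo wins $(\alpha c;\{c\})$ if and only if $\alpha^*(c)\le\alpha$.

\section{Simulating a counter machine}\label{sec:reg}

\rggame has $k$ registers with values $y=(y_1,\dots,y_k)$ and a finite list of \emph{rules}.
A rule is a finite set of inequalities of the form $\ell(y)\le\chi p$,
where $\chi\in\{0,1\}$ and $\ell$ is a linear form with coefficients in $\{-1,0,1\}$.
In each round \adversary names a number $p>0$.
If $y$ and $p$ satisfy all inequalities of some rule, \algo may \emph{invoke} that rule and win.
Otherwise it must subtract $p$ from a register, and it loses if all registers are smaller than $p$.
Infinite plays are won by \algo.

A two-counter machine has finitely many states.
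Each state other than the halting one either increments a counter and moves to a given state,
or tests a counter, decrements it if it is positive, and moves to a state depending on the outcome.
By Minsky~\cite{MI}, there is such a machine $M$ for which
the set of $\nu$ such that $M$ halts from counters $(\nu,0)$ is $\Sigma^0_1$-complete.
We fix this machine.

\begin{lemma}\label{lem:reg}
There are a number $k$ and a list of rules with the following property.
From $\nu$ we can compute positive rational initial values $y^0$ with $|y^0|\le1$ such that
\algo wins if $M$ does not halt on $\nu$,
and \adversary wins using only numbers $p\le1$ if it does.
\end{lemma}

\begin{proof}
Describe a configuration of $M$ by its counters $\kappa_1,\kappa_2$
and the indicators $\lambda_q\in\{0,1\}$ of its states.
One step replaces $\kappa_i$ by
\[
\max\Bigl(0,\ \kappa_i+\sum_{q\text{ increments }i}\lambda_q-\sum_{q\text{ tests }i}\lambda_q\Bigr).
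\]
The new indicator of a state is the maximum of $0$ and one term for each transition into it.
That term is $\lambda_q$ for an increment,
$\min(\lambda_q,\kappa_i)$ for a test that finds a positive counter,
and $\lambda_q-\kappa_i$ for a test that finds zero.

We remove the minus signs in the usual way, by storing the negative of each quantity as well.
The run becomes a sequence $v^{(t)}\in\mathbb Z^D$ with $v^{(t+1)}=\Psi(v^{(t)})$,
where each coordinate of $\Psi$ is built by minima and maxima from sums of distinct coordinates.
The map $\Psi$ is continuous, monotone and positively homogeneous on $\mathbb R^D$.
We have $\|v^{(t)}\|_\infty\le\nu+t+1$,
and we let the first coordinate be the indicator of the halting state.

\emph{Registers and rules.}
Let $w=8D$ and choose $R$ with $4^R>25w$.
There are $k=3wR$ registers, ordered cyclically and divided into $R$ consecutive \emph{banks}.
The registers of a bank are, in order, $a_1,\dots,a_w,b_1,\dots,b_w,c_1,\dots,c_w$.
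Put $\delta_s=a_s-b_s-c_s$ and $I_e=\{8e-7,\dots,8e\}$.
The \emph{value} of the bank is the vector with coordinates $\min_{s\in I_e}\delta_s$ for $e=1,\dots,D$.

For each register $j$, let $V$ be the value of the bank preceding the bank of $j$.
\algo may invoke a rule in the following two situations.
\begin{compactenum}[(R1)]
\item $y_{j-1}\le y_j$, $V_1\le0$ and $y_j\le p$.
\item $j$ is the register $c_{8e}$ of its bank, $y_{j-1}\le y_j$,
and $\Psi_e(V)-\sum_{s\in I_e}\delta_s\le p$, the sum being taken in the bank of $j$.
\end{compactenum}
Expanding the minima and maxima turns each situation into finitely many rules.
No register occurs twice in any of the resulting forms, so their coefficients are as required.

\emph{Initial values.}
For an integer $t$, an \emph{ideal bank of number $t$} has
\[
a_s=5(5w-s)4^{-t},\qquad b_s=3(5w-s)4^{-t},\qquad c_s=2(5w-s)4^{-t}-\delta_s,
\qquad |\delta_s|\le 4^{-t}/2 .
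\]
Listing ideal banks of consecutive numbers gives a decreasing positive sequence $Y_1,Y_2,\dots$.
If $Y_n$ belongs to number $t$, then
\begin{equation}\label{eq:gap}
Y_n-Y_{n+1}\ge4^{-t}>Y_{n+k}.
\end{equation}
Let $\eta=1/(2\nu+4)$.
We start with ideal banks of numbers $1-R,\dots,0$.
In the last one we take $\delta_s=\eta v^{(0)}_e$ for $s\in I_e$, and in the others $\delta_s=0$.
The game is invariant under scaling, so we may divide everything by $|y^0|$ at the end.

\emph{If $M$ does not halt.}
\algo keeps a pointer $j$, initially $1$.
It invokes a rule whenever it can, and otherwise subtracts $p$ from $y_j$.
As soon as $y_j<y_{j-1}$, it advances the pointer.
The other registers, read cyclically from $j+1$ to $j-1$, are then always decreasing.
In particular, $y_{j-1}\le y_j$ at the start of every round.

We claim that after the pointer has passed through $t$ whole banks,
the preceding bank has value $V\le\eta8^{-t}v^{(t)}$.
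This holds for $t=0$.
While it holds, $V_1\le0$, so by (R1) every subtraction is legal.
When the pointer leaves the register $c_{8e}$, the last subtraction was made without (R2) applying.
Afterwards, therefore,
\[
8\min_{s\in I_e}\delta_s\le\sum_{s\in I_e}\delta_s<\Psi_e(V)\le\eta8^{-t}v^{(t+1)}_e .
\]
These registers do not change again until the pointer returns to their bank.
The claim follows, and \algo never loses.

\emph{If $M$ halts at time $t^*$.}
Put $u^{(0)}=v^{(0)}$ and $u^{(t+1)}=\Psi(u^{(t)})-(\xi,\dots,\xi)$,
with $\xi>0$ so small that $\|u^{(t)}-v^{(t)}\|_\infty<1$ for all $t\le t^*$.
Continue the sequence $Y$ with banks of numbers $1,\dots,t^*$,
taking $\delta_s=\eta8^{-t}u^{(t)}_e$ for $s\in I_e$.
They are ideal because $\eta2^{-t}(\nu+t+2)\le1/2$.

When the registers hold $Y_n,\dots,Y_{n+k-1}$, \adversary names $p=Y_n-Y_{n+k}$.
Only the register holding $Y_n$ satisfies $y_{j-1}\le y_j$.
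For that register (R1) fails as $p<Y_n$, and (R2) fails as $\xi>0$.
By~\eqref{eq:gap} all other registers are smaller than $p$, so the move of \algo is forced.
Once bank number $t^*$ is complete, we have $V_1>0$ and no rule applies for any $p$.
\adversary then names $|y^0|$ and wins.
\end{proof}

\section{Enforcing the rules}\label{sec:chain}

We now implement \rggame with bins.
Subtracting from a register and invoking a rule will both mean
putting a very small item into a designated bin.
If \algo invokes a rule that does not apply,
\adversary will answer with a cascade of ever larger items,
each forcing the next one into a larger bin.
The volume needed for the cascade depends linearly on the registers,
and it is available exactly when the rule has been broken.

\begin{lemma}\label{lem:chain}
From $\nu$ we can compute an instance of \pagame
that \adversary wins if and only if $M$ halts on $\nu$.
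All its profiles have the same number of holes.
The numbers of bins, profiles and holes do not depend on $\nu$.
\end{lemma}

\paragraph{Bins.}
We need one \emph{register bin} for each register, one \emph{exit bin} for each rule,
and one \emph{idle bin}.
Call these bins \emph{special}, and let $N$ be six times their number plus one.
The bins are numbered $0,\dots,N$ and the special ones are $2,8,14,\dots,N-5$.
Put
\[
T=2N,\qquad U=100N,\qquad r_i=U^{i+1},\qquad F=T+\sum_{i\text{ odd}}r_i .
\]
Bin $i$ has capacity $r_i$.
Its \emph{limit} $\theta_i$ is the initial value of the register for a register bin,
$T$ for an exit bin, and $0$ for any other bin.
Every profile will have $2N$ holes of total size $F$.

\paragraph{Traps.}
For each odd $i$, choose either one hole of size $r_i$, or two holes of sizes
\[
r_{i-1}-\theta_{i-1}\qquad\text{and}\qquad r_i-r_{i-1}+\theta_{i-1}+1 .
\]
We say that these holes have \emph{index} $i$.
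The volume still missing from $F$ lies in $(2,T]$.
Divide it among further holes, one of them of size $2$, so that there are $2N$ holes in all.
Each combination of choices gives a profile, called a \emph{trap}.

\paragraph{Tests.}
There is one more profile, called a \emph{test}, for each inequality $\ell(y)\le\chi p$ of each rule.
Let $e$ be the exit bin of the rule, and let $\beta=\ell(y^0)\in[-1,1]$.
Give each special bin $i$ a weight $z_i\in\{0,1,2\}$.
For a register bin, $1-z_i$ is the coefficient of the register in $\ell$.
We take $z_e=1-\chi$, weight $0$ for the other exit bins, and weight $1$ for the idle bin.
Suppose that the register bins have loads $y^0-y$, bin $e$ has load $p$, and the other bins are empty.
Writing $x_i$ for these loads, the inequality is violated exactly when
\begin{equation}\label{eq:test}
\sum_{i\text{ special}}(1-z_i)x_i<\beta .
\end{equation}

We group the \emph{levels} $0,\dots,N$ into \emph{pairs} and \emph{singles}.
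Levels $0$ and $1$ form a pair.
For a special $i$, the levels $i,\dots,i+5$ are grouped as
\begin{align*}
&\{i,i+1\},\ \{i+2,i+3\},\ \{i+4,i+5\} &&\text{if }z_i=0,\\
&\{i\},\ \{i+1,i+2\},\ \{i+3\},\ \{i+4,i+5\} &&\text{if }z_i>0.
\end{align*}
Put $n_i=2$ if $i$ is special with $z_i=2$, and $n_i=1$ otherwise.
Each level $i\ge1$ has a \emph{slack} $\sigma_i$ and a \emph{padding} $g_i$:
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
 & single & lower level of a pair & upper level of a pair\\
\hline
$\sigma_i$ & $0$ & $3$ & $0$\\
$g_i$ & $U+3$ & $U+3$ & $0$\\
\hline
\end{tabular}
\end{center}
There are three exceptions.
\begin{compactenum}
\item If $z_e=1$, then $g_e=U$.
\item If $z_e=0$, then $\sigma_e=g_e=0$ and $g_{e+1}=U+3$.
\item The level after the idle bin is odd and is the lower level of a pair.
Its slack is chosen so that $\sum_{i\text{ odd}}\sigma_i=T-\beta$.
This value lies in $[3,T+1]$.
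\end{compactenum}
The first two will make the test useless to \adversary unless the rule has been invoked.
Note that if $i$ is a single or $i=e$, then $n_{i-1}=1$ and $g_{i-1}=0$.

Level $0$ has $2N-\sum_{i\ge1}n_i$ holes of size $U+3$.
Let $g$ be their total size plus $\sum_{i\ge1}n_ig_i$, and define
\[
w_0=g-\beta,\qquad w_i=r_i+\sigma_i-n_{i-1}w_{i-1}\quad(i\ge1).
\]
Each level $i\ge1$ has $n_i$ holes of size $h_i=w_i+g_i$.
Summing the recurrence over odd $i$ gives
\begin{equation}\label{eq:sum}
\sum_{i\ge0}n_iw_i=F-\beta ,
\end{equation}
so the holes have total size $F$.
We have $0<w_0\le3NU$, and by induction $0.9r_i<w_i\le h_i<r_i$ for $i\ge1$.

\begin{proof}[Proof of Lemma~\ref{lem:chain} when $M$ halts]
We first describe a \emph{chase}, which starts at a bin $j$ whose load exceeds $\theta_j$.
If $j$ is odd, \adversary sends $r_j$.
If $j$ is even, it sends $r_j-\theta_j$,
and if this item goes to bin $j+1$, it also sends $r_{j+1}-r_j+\theta_j+1$.
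Let $i$ be the odd one of $j$ and $j+1$.
These items fit into the holes of index $i$ of a suitable trap.
Unless \algo is stuck, it puts one of them into a bin $j'>i$.
This item is larger than $T\ge\theta_{j'}$, so the chase continues at $j'$.
Hence the chase wins, provided that the earlier items fit into the rest of the trap.

\adversary begins by playing its strategy for \rggame.
It continues for as long as the items go to register bins within their limits.
All these items, including the first one placed otherwise, have total size $t\le2$.
If that item makes a bin exceed its limit, \adversary wins by a chase,
keeping the earlier items in the hole of size $2$.

Otherwise the item has gone to the exit bin $e$ of a rule that does not apply.
The current loads $x_i$ then satisfy $x_e>0$ and~\eqref{eq:test} for some test of this rule.
For a small $\xi>0$, \adversary fills the holes of this test as follows.
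Each hole of level $i\ge1$ receives an item of level $i$ and size
\[
q_i=\begin{cases}
w_i-x_i+\xi&\text{if $i$ is a single},\\
w_i+\xi&\text{if $i$ is in a pair and }g_i>0,\\
w_i&\text{if }g_i=0.
\end{cases}
\]
The earlier items are added to the hole at the level of the idle bin.
Then each hole that is not full is completed by one item of level $0$.
These items are larger than $U$; in the case $g_e=U$ this uses $x_e>0$.
Their total size is at least $g+\sum z_ix_i-t-2N\xi$,
which exceeds $w_0$ by~\eqref{eq:test} if $\xi$ is small.

\adversary sends the new items in order of increasing level.
Items of level $0$ do not fit into bin $0$.
We claim that if all items of level $i-1$ went to bin $i$,
then items of level $i$ fit into none of the bins $0,\dots,i$.
As $q_i>r_{i-1}$, only bin $i$ matters.
For $i=1$ the claim holds because $w_0+w_1=r_1$.
For $i\ge2$ consider $x_i+n_{i-1}q_{i-1}+q_i-r_i$.
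This equals $\xi$ for a single or an upper level.
It equals $x_e$ if $i=e$ is a lower level, and is at least $3-2$ for any other lower level.
The claim follows.

Thus either \algo gets stuck, or there is a first item, of some level $l$,
that it puts into a bin $j\ge l+2$.
This bin is now above its limit, and \adversary starts a chase.
Let $i$ be the odd one of $j$ and $j+1$.
For any $l'\ge1$, the items sent before level $l'$ have total size below $r_{l'}/10$.
So if $l\le i-3$, everything sent so far fits into the trap hole $r_{i-2}$.
The only other case is $l=i-2$ and $j=i$.
Here the only item of level $l$ goes into the trap hole $r_{i-2}$.
The chase starts with $r_i-q_l/2$ instead of $r_i$, which still does not fit into bin $i$,
and the remaining items use the space that this leaves in the hole $r_i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain} when $M$ does not halt]
\algo treats some items as \emph{regular}; let $t$ be their total size so far.
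When an item $p$ with $t+p\le T$ arrives,
\algo asks its strategy for \rggame for a register bin or an exit bin.
Once a rule has been invoked, the answer is always the exit bin of that rule.
If the chosen bin has room, the item goes there and is regular.
Every other item is ignored by the simulation and placed by First Fit in the order $0,\dots,N$.

Suppose that \algo gets stuck.
Let $x_i$ be the final size of the regular items in bin $i$, so that $t=\sum x_i$.
Then $x_i\le\theta_i$, and no test satisfies both $x_e>0$ and~\eqref{eq:test}.
For $-1\le i<N$, let $E_i$ be the set of items that First Fit put into bin $i+1$,
and let $E_N$ consist of the last item.
Write $W_i$ for the total size of $E_i$ and $E_{\ge i}$ for $\bigcup_{j\ge i}E_j$.
We use two consequences of the strategy.
\begin{compactenum}[(F1)]
\item For $i\ge0$, each item of $E_{\ge i}$ is larger than $r_i-x_i-W_{i-1}$,
the final free space of bin $i$.
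\item If every special bin ends with free space at least $U$ and $W_{-1}>0$, then $t+W_{-1}>T$.
\end{compactenum}
Fix a packing of all items into a profile.

\emph{The profile is a trap.}
We show that $E_i\ne\emptyset$ for $i=N,N-2,\dots,1,-1$.
Assume this for all odd indices from $i\ge1$ upwards.
By (F1), $W_{j-1}+W_j>r_j$ for all odd $j\ge i$.
The items outside $E_{\ge i-1}$ thus have total size less than
\begin{equation}\label{eq:rest}
T+\sum_{j<i,\ j\text{ odd}}r_j\ \le\ r_{i-1}/10 .
\end{equation}
By (F1), the items of $E_{\ge i-1}$ are larger than $0.9r_{i-1}$,
so they lie in holes of index at least $i$.
The same argument for $i+2$ shows that $E_{\ge i+1}$ leaves less than $N$ free space
in the holes of index above $i$.
So $E_{i-1}\cup E_i$ lies in the holes of index $i$.
Its size exceeds $r_i$, so there are two such holes and both are used.
Hence one of its items has size at most $r_{i-1}-\theta_{i-1}$.
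Now (F1) gives $x_{i-1}+W_{i-2}>\theta_{i-1}$, so $E_{i-2}\ne\emptyset$.

In the end $W_{-1}>0$, and by~\eqref{eq:rest} every even bin is at most one tenth full.
So (F2) gives $t+W_{-1}>T$, which contradicts the bound~\eqref{eq:rest} for $i=1$.

\emph{The profile is a test.}
We first show that the items must closely follow the cascade.
We claim that
\begin{equation}\label{eq:fill}
\sum_{j\ge i}W_j\ \ge\ \sum_{j\ge i}n_jh_j-4(N-i)U\qquad(1\le i\le N-1).
\end{equation}
For $i=N-1$ this follows from $W_{N-1}+W_N>r_N=h_{N-1}+h_N-(U+3)$.
Assume it for some $i$.
The items outside $E_{\ge i}$ have total size at most that of the holes below level $i$ plus $4NU$,
which is less than $r_i/10$.
By (F1), the items of $E_{\ge i}$ are larger than $0.9r_i$.
They therefore lie in holes of level at least $i$, and leave at most $4NU=r_1/25$ free space there.
So each hole of level $i$ contains one of them.
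If $i\ge2$, then (F1) gives
\[
W_{i-1}>r_i-h_i-x_i=n_{i-1}h_{i-1}-n_{i-1}g_{i-1}-g_i-\sigma_i-x_i\ge n_{i-1}h_{i-1}-4U ,
\]
which proves~\eqref{eq:fill} for $i-1$.

This argument also shows that every special bin is at most one tenth full.
Applied to $i$ and $i+1$, it shows that for $1\le i\le N-2$
the set $E_i$ consists of exactly one item from each hole of level $i$.
In particular, $W_{i-1}\le w_{i-1}$ if $i$ is a single or $i=e$.
Now (F1) yields
\begin{equation}\label{eq:blocks}
\begin{aligned}
W_{i-1}+W_i&>r_i=w_{i-1}+w_i&&\text{for each pair }\{i-1,i\},\\
W_i&>n_i(w_i-x_i)&&\text{for each single }\{i\}.
\end{aligned}
\end{equation}
Adding these and using~\eqref{eq:sum}, we get $\sum_{i\ge0}W_i>F-\beta-\sum z_ix_i$.
All items together have size at most $F$, so
\begin{equation}\label{eq:final}
W_{-1}+\sum_{i\text{ special}}(1-z_i)x_i<\beta .
\end{equation}
Thus~\eqref{eq:test} holds, and it follows that $x_e=0$.

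If $z_e=0$, the item of $E_e$ has size at most $h_e=r_e-w_{e-1}\le r_e-W_{e-1}$.
This contradicts (F1).

Let $z_e=1$.
The register bins hold regular items of total size at most $1$,
and the other exit bins have weight $0$.
Hence $\sum z_ix_i\le2$, and~\eqref{eq:final} gives $t+W_{-1}<3$.
By (F2) we have $W_{-1}=0$, so all items of $E_{\ge0}$ are larger than $U$.
The item of $E_e$ is larger than $w_e=h_e-U$, so no other item of $E_{\ge0}$ shares its hole.
Adding the inequalities~\eqref{eq:blocks} other than the one for $\{e\}$, we obtain
\[
F-w_e-U\ \ge\sum_{i\ge0,\ i\ne e}W_i\ >\ F-\beta-w_e-2 .
\]
This is impossible, as $U>3$.
\end{proof}

\section{Reducing to one profile}\label{sec:single}

The game just constructed depends on \adversary choosing a profile late in the play.
In \binstretch there is only one profile.
We recover the choice by adding large bins and holes.
\adversary will need almost all of the new holes to overflow the new bins,
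and what it can spare will act as the old holes.

\algo may now try to put items of the old game into a large new bin.
\adversary answers by sending the same item again.
The next lemma describes where this leads.

\begin{lemma}\label{lem:resend}
Suppose that \adversary wins the game with bins $(d,\mu)$ and profiles $(c^\pi,G^\pi)$,
where each $c^\pi$ is a list and each $G^\pi$ is one hole with $0<G^\pi\le h$.
Give \algo the bins $d$ and two further bins $B$ and $X$, and let $x$ denote the load of $X$.
Then \adversary can play so that at all times, for some $\pi$,
the items split into a part that fits into $c^\pi$ and a \emph{bundle} of total size at most $h$.
After finitely many rounds either \algo is stuck, or there is such a split for which
\begin{compactenum}[(a)]
\item the load of $B$ exceeds $\mu$ and the bundle is smaller than $x+G^\pi$, or
\item $x+G^\pi>h$.
\end{compactenum}
\end{lemma}

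\begin{proof}
\adversary simulates its winning strategy, with $B$ in the role of the bin $\mu$.
Call $\pi$ \emph{alive} if the simulated items, including the current one,
can be packed into $(c^\pi,G^\pi)$ without filling the hole $G^\pi$ completely.
By Lemma~\ref{lem:finite} we may assume that some $\pi$ is always alive.
We maintain $x+G^\pi\le h$ for every $\pi$ that is alive.
The bundle consists of the contents of $G^\pi$ and the items discarded into $X$ earlier.

If the current item takes the load of $B$ above $\mu$, then (a) holds.
Suppose that it goes to $X$.
If this breaks the invariant for some $\pi$ that is alive, then (b) holds,
with the bundle that $\pi$ had just before the placement.
Otherwise the item is discarded, and a new copy of it becomes the current item.
This can happen only finitely often for each item.
Any other placement is a legal reply in the simulated game, which continues.
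Such replies eventually run out.
\end{proof}

Our main tool replaces a bin $\mu$ and a hole $G^\pi$ by two large bins and several large holes.
In one application the scales will differ only by a constant factor,
so we state the conditions explicitly.

\begin{lemma}\label{lem:merge}
Let $d$ be a list of bins, let $\mu\ge0$ and $h,A>0$, and put $B=h+\mu$.
For each $\pi$ in a finite set, let $c^\pi$ and $f^\pi$ be lists of holes, with $f^\pi$ nonempty,
and put $G^\pi=h+|f^\pi|-A$.
Assume that for every $\pi$
\begin{compactenum}[(i)]
\item $h>\max d$ and $h\ge G^\pi$,
\item each entry of $f^\pi$ is at least $2h$ and larger than $B$,
\item $G^\pi+|c^\pi|+\max c^\pi\le B$.
\end{compactenum}
Then the following \emph{inner} and \emph{outer} games have the same winner:
\[
\bigl(d,\mu;\ \{(c^\pi,G^\pi):G^\pi>0\}\bigr)
\qquad\text{and}\qquad
\bigl(d,B,A;\ \{(c^\pi,h,f^\pi)\}\bigr).
\]
\end{lemma}

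\begin{proof}
Suppose that \adversary wins the inner game, and apply Lemma~\ref{lem:resend} with $X=A$.
In case (a), \adversary puts the bundle into a hole of $f^\pi$.
It then sends one item for the hole $h$ and one for each hole of $f^\pi$, filling them all.
These items have size at least $h$, so they can only go to $A$.
Together with $x$ they amount to more than $h+|f^\pi|-G^\pi=A$.
In case (b), it puts the bundle into the hole $h$ and sends the entries of $f^\pi$.
They too can only go to $A$, and $x+|f^\pi|>A$.

Suppose that \algo has a winning strategy $\Sigma$ for the inner game.
In the outer game it hands an item to $\Sigma$, with $B$ in the role of $\mu$,
if this item and those handed over before fit into an inner profile.
Otherwise it uses the \emph{fallback} of trying $B$ and then $A$.
Once the fallback has put an item into $B$, it is used for all later items.

Assume that \algo gets stuck, and fix a packing of all items into $(c^\pi,h,f^\pi)$.
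Call the last item and the items in $A$ \emph{large}, and the others \emph{small}.
The large items have total size above $A$, so the small ones have total size below $G^\pi+|c^\pi|$.
No large item fitted into $B$, so by (iii) each is larger than $\max c^\pi$.
They therefore lie in the holes $h$ and $f^\pi$, where they leave less than $G^\pi$ free space.
Hence $G^\pi>0$ and the small items fit into $(c^\pi,G^\pi)$.
It follows that all small items were handed to $\Sigma$, and so $B$ has load at most $\mu$.
Then every large item is larger than $h$ and lies in a hole of $f^\pi$.
But $|f^\pi|\le A$ by (i), a contradiction.
\end{proof}

As an example, take capacities $(1,s)$ with $s\ge2$ and a factor $1<\alpha<2$.
The inner game has one bin $\alpha-1$ and one hole $1-(\alpha-1)s$.
So $\alpha^*(1,s)=(s+2)/(s+1)$, which agrees with Epstein~\cite{EP}.

The next construction creates a choice: \adversary may exchange two holes for one.

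\begin{lemma}\label{lem:switch}
Let $a,b>0$ and $0<e\le a+b$, and put $\delta=a+b-e$.
Let $S$ exceed $\max d$ and every $|c^\pi|+a+b$.
Put $h=2S$, $L=12h$, $H=10L$ and
\[
B=h,\qquad C=2L+\delta+h-a,\qquad Z=H+L+\delta-b .
\]
Then the following inner and outer games have the same winner:
\[
\bigl(d;\ \{(c^\pi,a,b)\}\cup\{(c^\pi,e)\}\bigr)
\qquad\text{and}\qquad
\bigl(d,B,C,Z;\ \{(c^\pi,h,L,L+\delta,H)\}\bigr).
\]
\end{lemma}

\begin{proof}
Suppose that \algo has a winning strategy $\Sigma$ for the inner game.
It hands an item to $\Sigma$ if this item and those handed over before fit into an inner profile.
Otherwise it tries $B$, $C$ and $Z$ in this order.
Assume that it gets stuck, and fix a packing into an outer profile.
Call the last item and the items in $Z$ \emph{large},
the items in $C$ \emph{medium}, and the others \emph{small}.

The large items have total size above $Z$, so the others have total size below $L+h+b+|c^\pi|$.
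As the large items did not fit into $C$, each is larger than $h$.
They thus lie in the holes $L$, $L+\delta$ and $H$, and not all in $H$.
So one of them has size at most $L+\delta$, and the load of $C$ exceeds $L+h-a$.
The small items therefore have total size below $S$.
As the medium items did not fit into $B$, each is larger than $S$ and lies in one of the four new holes.

If a large item lies in the hole $L$, then the load of $C$ exceeds $C-L$.
The medium and large items then leave less than $a+b-\delta=e$ in the new holes.
Otherwise the large items leave less than $b$ in the holes $L+\delta$ and $H$.
The medium items then lie in the holes $h$ and $L$ and leave less than $a$ there.
In both cases the small items fit into an inner profile.
So they were all handed to $\Sigma$, and $B$ is empty.
But then no medium or large item fits into the hole $h$,
although these items leave less than $S$ in the new holes.
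This is a contradiction.

Now suppose that \adversary wins the inner game.
By Lemma~\ref{lem:finite} it still wins with $b-\xi$ and $e-\xi$ in place of $b$ and $e$,
for some $\xi>0$.
Until the final step below, whenever \algo puts an item into $Z$,
\adversary assigns that item to the hole $H$ and sends a new copy.
Assume for now that the load of $Z$ stays at most $4L$.

\adversary applies Lemma~\ref{lem:resend} with $\mu=0$ and $X=C$.
For each kind of profile, the table gives the hole $G$ used in that lemma,
a region of the outer profile that we call the \emph{block}, and a threshold $u$.
\begin{center}
\begin{tabular}{|c|c|l|c|}
\hline
Profile & $G$ & Block, of size $W$ & $u$\\
\hline
$(c^\pi,a,b-\xi)$ & $a$ & the hole $L$ & $L+\delta$\\
$(c^\pi,e-\xi)$ & $e-\xi$ & a part of $H$ of size $L+b-\xi$ & $L$\\
\hline
\end{tabular}
\end{center}
For the first kind, a part of $H$ serves as the hole $b-\xi$.
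For both kinds $W+h-G=C-u$.

In case (a) of the lemma, the bundle goes into the block.
\adversary sends $h$ from the hole $h$, and then $2h$ and the remaining space of the block as two items.
In case (b), the bundle goes into the hole $h$, and \adversary sends $2h$ and $W-2h$ from the block.
None of these items fits into $B$ or a bin of $d$, so they all end up in $C$.
Its load then exceeds $W+h-G$, and its free space is less than $u$.

In the final step, \adversary sends one item filling each of the holes $L$ and $L+\delta$
that is not the block, and one item filling the rest of $H$.
They have size at least $u$, so they can only go to $Z$.
Together with the load of $Z$ they amount to $Z+\xi$, and \algo is stuck.

It remains to consider the first moment before the final step at which the load $z$ of $Z$ exceeds $4L$.
Each item sent so far has size at most $2h$ or between $L-3h$ and $L$.
So $z\le5L$, and we can choose two disjoint groups of items in $Z$,
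each of total size between $L-3h$ and $L$.
The items outside $Z$ have total size at most $5h$.
\adversary packs the two groups into the holes $L$ and $L+\delta$, and everything else into $H$.
It then sends an item of size $H-z+2L-11h$, which fits into the rest of $H$.
This item is larger than $C$ and larger than $Z-z$, so \algo is stuck.
\end{proof}

Repeated use of Lemma~\ref{lem:switch} gives independent choices.
We tie them together with Lemma~\ref{lem:merge}, which discards the profiles with $G^\pi\le0$.

\begin{lemma}\label{lem:single}
From an instance of \pagame with $P$ profiles of $n\ge2$ holes each,
we can compute an instance with one profile and the same winner.
Its numbers of bins and holes depend only on $P$, $n$ and the original number of bins.
\end{lemma}

\begin{proof}
We repeatedly pass from an inner game to an outer game.
Lemma~\ref{lem:merge} is always used with $\mu=0$,
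with $h$ much larger than all numbers chosen before,
and with entries of $f^\pi$ close to $3h$.
Its conditions then hold.

\emph{From profiles to independent pairs of holes.}
Let profile $\pi\in\{1,\dots,P\}$ have holes $s_1^\pi,\dots,s_n^\pi$, and let $\Lambda$ exceed all holes.
For a tuple $(\pi_1,\dots,\pi_n)$, with indices taken modulo $n$, put
\[
G_i=s_i^{\pi_i}+\Lambda(\pi_i-\pi_{i+1}).
\]
All $G_i$ are positive exactly when the tuple is constant.
So the given profiles are the lists $(G_1,\dots,G_n)$ with positive entries.

For $i=1,\dots,n$ in turn, we replace the hole $G_i$ using Lemma~\ref{lem:merge} with
\[
h=K_i,\qquad
f=\bigl(3K_i+s_i^{\pi_i}+\Lambda\pi_i,\ \ 3K_i-\Lambda\pi_{i+1}\bigr),\qquad
A=7K_i ,
\]
where $K_i$ is large.
The outer profiles of step $i$ are indexed by the tuples for which $G_{i+1},\dots,G_n$ are positive.
After step $n$ all tuples are allowed.
A profile now consists of the fixed holes $K_1,\dots,K_n$
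and, for each $i$, two holes that depend only on $\pi_i$.
These are close to $3K_i$ and $3K_{i-1}$.
So each of the $n$ independent choices is a choice of one pair $(y_\pi,z_\pi)$ out of $P$,
where $\min_\pi y_\pi>3\max_\pi z_\pi$.

\emph{From a pair of holes to independent exchanges.}
Consider one such choice.
Put $W=3\max_\pi z_\pi$ and $\gamma_\pi=W-z_\pi$, so that $W/2<\gamma_\pi<W<y_\pi$.
For a large $K$, replace the choice by a fixed hole $K$ and $P$ independent choices,
the $\pi$-th being between
\[
\text{the two holes }(3K,\ y_\pi)\qquad\text{and}\qquad\text{the one hole }3K+\gamma_\pi .
\]
Add the bins $K$ and $A=K+3PK+\sum_\pi\gamma_\pi-W$.
This is an outer game of Lemma~\ref{lem:merge}, with $h=K$ and with $f$ formed by the $P$ holes close to $3K$.
If $J$ is the set of $\pi$ for which $y_\pi$ is kept, then $G=W-\sum_{\pi\in J}\gamma_\pi$.
This is positive only when $J$ has at most one element.
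The set $J=\{\pi\}$ gives the inner holes $(y_\pi,z_\pi)$.
The empty set gives one hole $W<y_\pi$, which offers \adversary nothing new.
So the winner is unchanged.
We do this for each of the $n$ choices in turn.

\emph{Removing the exchanges.}
We remove the remaining $nP$ independent choices one at a time by Lemma~\ref{lem:switch},
with $a=3K$, $b=y_\pi$ and $e=3K+\gamma_\pi$.
One profile is left.
\end{proof}

\section{Making the bins proportional}\label{sec:prop}

We now have one list of holes and an unrelated list of bins.
It remains to make every bin exactly $\alpha$ times a hole.

\begin{lemma}\label{lem:prop}
Let $1<\alpha\le7/6$ be rational.
From an instance of \pagame with one nonempty profile, we can compute positive integers $c_1,\dots,c_m$
such that $(\alpha c;\{c\})$ has the same winner.
The number $m$ depends only on the numbers of bins and holes.
\end{lemma}

\begin{proof}
If there are fewer holes than bins, we apply Lemma~\ref{lem:merge} with $\mu=0$,
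a large $h$ and a long list $f$.
After adding bins of capacity $0$, we can match the bins with the holes in an arbitrary way.

Let $\eps=\alpha-1$ and take a matched bin $\mu$ and hole $G$.
We replace them by four holes and four bins that are $\alpha$ times as large,
leaving the rest of the game as it is.
This takes three applications of Lemma~\ref{lem:merge}, each with a list $f$ of length one.
Let $K$ be large. The terms $O(1)$ below do not depend on $K$.

First, apply the lemma to the bin $\mu$ and the hole $G$, with
\[
h_1=\eps K-\mu,\qquad f_1=2K/3 .
\]
Its conditions hold for large $K$.
The new bins are $B_1=\eps K$ and $A_1=h_1+f_1-G=(2/3+\eps)K+O(1)$.

Second, apply it to the bin $B_1$ and the hole $f_1$, with
\[
h_2=K,\qquad f_2=K/(3\eps).
\]
The new bins are $h_2+B_1=\alpha h_2$ and $h_2+f_2-f_1=\alpha f_2$.
Condition (i) holds as $A_1<K$ and $f_1<K$.
Condition (ii) holds as $\eps\le1/6$.
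The left side of (iii) is $f_1+2h_1+O(1)=(2/3+2\eps)K+O(1)$, which is less than $\alpha K$.

Third, apply it to the bin $A_1$ and the hole $h_1$, with
\[
h_3=A_1/\eps,\qquad f_3=(h_3-h_1)/\eps .
\]
The new bins are $h_3+A_1=\alpha h_3$ and $h_3+f_3-h_1=\alpha f_3$.
We have $h_3=2f_2+K+O(1)$, which exceeds both $\alpha f_2$ and $2h_1$.
This gives (i), and also $f_3\ge3h_3$ and hence (ii).
The two sides of (iii) are
\[
h_1+h_2+2f_2+O(1)=2f_2+(1+\eps)K+O(1)
\qquad\text{and}\qquad
\alpha h_3=2f_2+(5/3+\eps)K+O(1),
\]
so it holds as well.

The bins $\mu,B_1,A_1$ and the holes $G,h_1,f_1$ are now gone.
In their place are the holes $h_2,f_2,h_3,f_3$ and the bins $\alpha h_2,\alpha f_2,\alpha h_3,\alpha f_3$.
We repeat this for each of the originally matched pairs, with a new $K$ each time.
Finally we clear the denominators.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:chain}, \ref{lem:single} and~\ref{lem:prop} turn $\nu$ into capacities $c$
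such that \algo wins $(\alpha c;\{c\})$ if and only if $M$ does not halt on $\nu$.
The number of capacities depends on neither $\nu$ nor $\alpha$.
By Lemma~\ref{lem:finite}, \algo wins exactly when $\alpha^*(c)\le\alpha$,
and the complement of this condition is recursively enumerable.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Given a computable bound on the number of items,
we could decide the game as in the proof of Lemma~\ref{lem:finite}.
If a procedure confirmed all but finitely many true bounds and no false one,
then the problem and its complement would both be recursively enumerable.
A description by polynomial inequalities would let us decide $\alpha^*(c)\le\alpha$
by Tarski's theorem~\cite{TA}.
Each of these contradicts Theorem~\ref{thm:main}.
\end{proof}

Our constructions need bins of many different sizes.
It remains open whether the optimal factor for $m$ equal bins is always rational,
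and whether a finite search can always identify it.

\end{document}
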